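# Personalization with Simple Transformers Is Hard to Approximate in Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Li, Nemala and Visotsky compute near-optimal sets of $k$ recommendations under a single self-attention layer, provided that the key–query dimension is small and the attention matrix has low non-negative rank. We determine the dimension at which the rank assumption can no longer be dropped. In dimension one, with bounded values and bounded Lipschitz activations, additive error $\epsilon k$ is achievable in polynomial time for queries and keys of any norm. In dimension two, with polynomially bounded queries and keys, every constant-factor approximation is NP-hard, even for the identity activation. With item-specific ReLU activations and unrestricted norms, the Exponential Time Hypothesis forces quasi-polynomial algorithms to lose a factor $\Omega(\log k/\log\log k)$. We match this bound for two-dimensional instances with sharp attention, a class that contains the hard instances.

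## 1 Introduction

A *simple transformer* scores a set of recommended items with one self-attention layer. An, Li, Nemala and Visotsky [1, 2] showed that this model expresses variety, complementarity and substitution, and gave a fast algorithm for choosing a near-optimal set. The algorithm relies on a small key–query dimension $d$, and on an attention matrix that is entrywise close to one of low non-negative rank.

A designer can choose $d$, but has much less control over the rank. The natural improvement would therefore be an algorithm that needs only a small $d$. The lower bounds in [1] leave room for one. The first concerns $d=\Omega(\log n)$, and the second prescribes the attention matrix directly, with no bound on $d$. Two questions follow.

**1. Dimension:** How small must $d$ be for the rank assumption to become unnecessary? It must equal one. Theorem 1 (Section 3.1) rules out every constant approximation factor for $d=2$, unless P = NP. This holds for the identity, ReLU and sigmoid activations, with bounded values, polynomially bounded queries and keys, and a small additive error $\epsilon k$ allowed. Theorem 3 (Section 3.2) gives an additive approximation scheme for $d=1$ with no assumption on rank or on query and key norms.

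**2. Approximation Ratio:** How much is lost in dimension two? Suppose items may have different activations, as in the full theorem of [1]. Under the Exponential Time Hypothesis (ETH), Theorem 2 gives a lower bound of $\Omega(\log k/\log\log k)$ for quasi-polynomial algorithms. Its instances are *sharp*: each query puts almost all of its attention on one key. Theorem 4 gives a matching algorithm for sharp instances.

**Literature Review:** The closest work is [1, 2]. We know of no published inapproximability result for this problem in fixed dimension. The complexity of *evaluating* attention is well studied [4, 7, 9, 11], but there the tokens are given. Hardness is also known for optimizing a head over continuous token perturbations [3], and for assortment optimization under multi-purchase logit models [10].

Our reductions start from the PCP of Moshkovitz and Raz [12]. Composing Label Cover with itself along a tree is an idea used by Halperin and Krauthgamer [8]. Grandoni, Laekhanukit and Li [6] used very deep compositions to obtain tight quasi-polynomial bounds. Convex position is used to steer attention in [13], and our one-dimensional algorithm groups sorted items in the spirit of [5]. The new ingredient is a recursive composition that fits inside a single planar attention head.

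## 2 Model

Each item $i\in[n]$ has a query $q_i\in\mathbb R^d$, a key $\kappa_i\in\mathbb R^d$, a value $v_i\in\mathbb R$ and an activation $f_i$. In the notation of [1], $d=d_{kq}$ and $v_i=(Vu)_i$ for the arriving user $u$. For $i\in S\subset[n]$, the attention output is

$$z_i(S)=\frac{\sum_{j\in S}\exp(q_i^\top\kappa_j)\,v_j}{\sum_{j\in S}\exp(q_i^\top\kappa_j)}.$$

The recommendation problem, in the form analyzed in [1, Appendices B and C], is

$$\mathrm{OPT}:=\max\ F(S)=\sum_{i\in S}f_i(z_i(S))\qquad\text{s.t.}\quad S\subset[n],\ |S|\le k.\tag{P}$$

We write ALG for the reward of the set an algorithm returns. All data are rational, and our algorithms access the activations by evaluating them.

**Definition 1 (Sharp Attention)** *An instance is $\Delta$-sharp, for $\Delta>0$, if $|q_i^\top\kappa_j-q_i^\top\kappa_{j'}|\ge\Delta$ for all $i$ and all $j\ne j'$. In that case $\mathrm{top}_i(S)$ denotes the item $j\in S$ maximizing $q_i^\top\kappa_j$.*

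In a sharp instance, the weights in a row sum to at most $\sum_{r\ge0}e^{-r\Delta}$ times the largest one. So for values in $[0,1]$,

$$|z_i(S)-v_{\mathrm{top}_i(S)}|\le e^{-\Delta}.\tag{1}$$

## 3 Theoretical Results

### 3.1 Hardness in Dimension Two

We first let all items share one fixed activation.

**Theorem 1** *Let $f:\mathbb R\to\mathbb R$ be continuous and non-decreasing, and suppose it takes arbitrarily small positive values. For every $C\ge1$ there is an $\epsilon>0$ such that, unless P = NP, no polynomial-time algorithm achieves*

$$\mathrm{ALG}\ge\mathrm{OPT}/C-\epsilon k$$

*on instances with $d=2$ and $f_1=\dots=f_n=f$. This holds even when $k=n$, the values lie in a finite set depending only on $f$ and $C$, and the query and key entries are integers of magnitude $n^{O(1)}$. Under ETH, it holds for entries of magnitude $(\log n)^{O(1)}$. The exponents may depend on $C$.*

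Some condition on $f$ is needed: if $f$ lies between two positive constants, any $k$ items give a constant factor. The norms also have to grow. If they and $d$ are bounded, rounding the keys approximates the attention matrix entrywise by one of bounded non-negative rank, which is the case treated in [1].

With item-specific activations, we obtain a factor that grows with $k$.

**Theorem 2** *Assume ETH. For every $a\ge1$ there is a $c>0$ such that no algorithm running in time $\exp(O(\log^a\mathcal N))$ on inputs of length $\mathcal N$ achieves, for all sufficiently large $k$,*

$$\mathrm{ALG}\ge\frac{\mathrm{OPT}}{c\log k/\log\log k}-2ke^{-\Delta}$$

*on $\Delta$-sharp instances with $d=2$. This holds even when $\Delta=2n$, the values lie in $[0,1]$, and $f_i(z)=w_i\max\{0,z-\theta_i\}$ with $w_i,\theta_i\in[0,1]$.*

The queries and keys in Theorem 2 have polynomially many bits but can be exponentially large. Both theorems extend to every $d\ge2$ by padding with zeros.

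The reductions have two components.

**Items as Lines.** In dimension two, we view a key as a line and a query as a position on the horizontal axis. A sharp query attends to the highest selected line at its position. Most reward goes to *clients*, which are low-value items that need a valuable *helper* to be highest at their position. A client can check a constraint between two variables, because its line can be placed at one variable and its position at the other.

**Recursion.** A solution could cheat by using many labels of one variable. To deter this, we attach a smaller copy of the whole instance to every label. A variable that uses several labels forfeits the reward of all its copies. Consistent labels earn a reward at each of $L$ levels, whereas cheating pays only once along any branch.

### 3.2 Matching Algorithms

The dimension in Theorem 1 cannot be lowered.

**Theorem 3** *Suppose $d=1$, the values lie in $[0,1]$, and each $f_i:[0,1]\to[-1,1]$ is 1-Lipschitz. For every fixed $\epsilon>0$, a polynomial-time algorithm achieves $\mathrm{ALG}\ge\mathrm{OPT}-\epsilon k$.*

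The factor in Theorem 2 cannot be raised by more than a constant.

**Theorem 4** *Suppose $d=2$, the instance is $\Delta$-sharp, the values lie in $[0,1]$, and each $f_i$ is non-negative and 1-Lipschitz on $[0,1]$. For every integer $D\ge2$, an algorithm with runtime $n^{O(D)}\mathrm{poly}(\mathcal N)$ achieves*

$$\mathrm{ALG}\ge\frac{\mathrm{OPT}}{24\lceil\log_D(k+1)\rceil}-2ke^{-\Delta}.$$

Taking $D=2$ gives a factor $O(\log k)$ in polynomial time. Taking $D\approx\log k$ gives $O(\log k/\log\log k)$ in quasi-polynomial time. Under ETH, the best quasi-polynomial factor for this class, with the stated additive term, is therefore $\Theta(\log k/\log\log k)$.

We do not prove a matching upper bound for instances that are not sharp, and we do not determine the best factor for a single shared activation.

## A Tools for Section 3.1

### A.1 Label Cover

A Label Cover instance consists of a bipartite multigraph $(X,Y,E)$ without isolated vertices, an alphabet $[R]$ with $R\ge2$, and maps $\pi_e:[R]\to[R]$. A labeling $\lambda$ satisfies $e=(x,y)$ if $\pi_e(\lambda(y))=\lambda(x)$. Let $\mathrm{val}$ be the largest fraction of edges satisfied by one labeling.

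**Proposition 1 (Moshkovitz and Raz [12])** *There is a constant $c_0\ge1$ with the following property. Given a 3SAT formula of size $N$ and an integer $2\le m\le N^{1/c_0}$, one can compute in time $N^{c_0}2^{m^{c_0}}$ a Label Cover instance with $|E|\le N^{c_0}$ and $R\le2^{m^{c_0}}$. It has $\mathrm{val}=1$ if the formula is satisfiable, and $\mathrm{val}\le1/m$ otherwise.*

A formula on $r$ variables without repeated clauses has size $O(r^3\log r)$. Hence ETH excludes deciding 3SAT in time $\exp(O(N^{1/4}))$.

### A.2 Arrangements

An *arrangement* is a finite family of integer positions $t$, together with a finite family of lines $\phi(t)=\sigma t+c$ with integer coefficients. It has *size at most* $B\ge1$ if always $|t|,|\sigma|\le B$ and $|c|\le B^2$.

Suppose each of $n_0$ items $j$ is assigned a position $t_j$ and a line $\phi_j(t)=\sigma_jt+c_j$. Set

$$q_i=\Delta\,(t_i,1),\qquad\kappa_j=(n_0\sigma_j,\ n_0c_j+j).\tag{2}$$

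Then $q_i^\top\kappa_j=\Delta(n_0\phi_j(t_i)+j)$, so the instance is $\Delta$-sharp. The item $\mathrm{top}_i(S)$ has the highest line of $S$ at $t_i$, with ties broken by index. Whenever we copy a collection of items, we keep their relative numbering.

The next lemma allows arrangements to be nested.

**Lemma 1 (Substitution)** *Consider finitely many nodes $\nu$, each with a position $t_\nu$ and a line $\psi_\nu$, forming an arrangement of size at most $A$. For each $\nu$, let $\mathcal A_\nu$ be an arrangement of size at most $B$. One can efficiently build an arrangement of size at most $20A^2B$, made of one copy of each $\mathcal A_\nu$, such that:*

*(a) At a position of copy $\nu$, the lines of copy $\nu$ compare as they did in $\mathcal A_\nu$.*

*(b) If $\psi_\mu(t_\nu)>\psi_{\mu'}(t_\nu)$, then at every position of copy $\nu$, all lines of copy $\mu$ are strictly above all lines of copy $\mu'$.*

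**Proof of Lemma 1.** Let $T=10AB$. Send a position $t$ of $\mathcal A_\nu$ to $Tt_\nu+t$, and a line $\phi$ of $\mathcal A_\mu$ to

$$\phi'(\tau)=T^2\psi_\mu(\tau/T)+\phi(\tau-Tt_\mu).$$

The new data are integers. In absolute value, positions and slopes are at most $TA+B\le20A^2B$, and intercepts are at most $T^2A^2+TAB+B^2\le(TA+B)^2$.

Let $\tau=Tt_\nu+t$. If $\mu=\nu$, the first summand is common to all lines of the copy and the second equals $\phi(t)$. This proves (a). For every $\mu$,

$$|\phi'(\tau)-T^2\psi_\mu(t_\nu)|\le3TAB+2B^2<T^2/2.$$

Since the numbers $\psi_\mu(t_\nu)$ are integers, (b) follows. ∎

When we specify no arrangement for a node, it receives the position $0$ and the line $0$. It then contributes one position and one line to the result.

### A.3 Three Gadgets

**The separator.** It has nodes $s=1,\dots,M$, where node $s$ has position $s$ and line $2st-s^2$. Its size is at most $2M$. At position $s$, line $s$ exceeds line $s'$ by $(s-s')^2$. Thus every node is strictly highest at its own position.

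**The selector.** For each $a\in[R]$ it has two nodes. Node $U_a$ has position $a$ and the constant line $-2a^2$. Node $P_a$ has position $0$ and the line $2a^2-4at-1$. The size is at most $4R$. At position $a$, the height of $P_{a'}$ is $-2a^2+2(a-a')^2-1$. Writing $>$ for "strictly above", we obtain:

- **(S1)** At the position of $U_a$, we have $U_1>\dots>U_R$. Moreover $P_{a'}>U_a$ for $a'\ne a$, while $U_a>P_a$, and $P_a>U_{a'}$ for $a'>a$.
- **(S2)** At the position of any $P_a$, we have $P_R>\dots>P_1>U_1>\dots>U_R$.

**The staircase.** Identify $Y$ with $\{1,\dots,|Y|\}$, and put $\Gamma=|Y|R$ and $K=2\Gamma+1$. A node $\star$ has position $-K^\Gamma$ and line $0$. For $(y,b)\in Y\times[R]$, let

$$r=(y-1)R+b,\qquad\gamma_r=2(yR+1-b)\in[2,2\Gamma].$$

Node $(y,b)$ has position $-K^{\Gamma-r}$ and line $\gamma_rK^\Gamma+K^rt$. The size is at most $K^\Gamma$.

Give $\star$ the number $r=0$. The height of line $r'\ge1$ at position $r$ is $K^\Gamma(\gamma_{r'}-K^{r'-r})$. The bracket is negative for $r'>r$, equals $\gamma_r-1$ for $r'=r$, and lies in $(\gamma_{r'}-1,\gamma_{r'})$ for $r'<r$. The even numbers $\gamma_r$ decrease with $b$ for fixed $y$, and those of a larger $y$ exceed all those of a smaller $y$. Hence:

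- **(T1)** At its own position, $\star$ is strictly highest.
- **(T2)** At the position of $(y,b)$, we have $(y,b')>(y,b)$ for $b'<b$. Node $(y,b)$ is above $\star$ and above all $(y',b')$ with $y'<y$. Finally, $\star$ is above all nodes lexicographically later than $(y,b)$.

By Lemma 1, all these comparisons persist after substitution.

## B Proof of Theorem 1

Let $m=\lceil20C\rceil$ and apply Proposition 1. By duplicating labels on the $Y$ side, we may take $R$ to be a constant depending only on $m$. Put

$$\alpha=mR,\qquad L=2mR\alpha^R.$$

We build a recursive system of items, prove a gap for an idealized payoff, and then realize this payoff with $f$.

### B.1 Step 1: The Construction

Every item is a helper or a client. Each client $i$ has a weight $w_i$ and a *target* helper. The system $I_0$ is empty, and $I_\ell$ is built as follows.

1. For each $x\in X$, take a selector and substitute a copy of $I_{\ell-1}$ into each $U_a$. Call it copy $(x,a)$. Let $P(x,a)$ be the line of node $P_a$.
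2. For each $y\in Y$, take a selector and substitute a copy of $I_{\ell-1}$ into each $P_b$. Call it copy $(y,b)$. Create a helper $h(y,b)$ with the line and position of $U_b$.
3. Substitute these selectors into the nodes of one separator.
4. For each $e=(x,y)$ and $b\in[R]$, create a client $c(e,b)$. It has line $P(x,\pi_e(b))$, target $h(y,b)$, the position of its target, and weight $1/|E|$.
5. In each copy at a vertex $s\in X\cup Y$, multiply the weights by $p_s=\deg(s)/(2|E|)$.

Since $\sum_sp_s=1$, the total client weight is $R+R^2+\dots+R^\ell\le2R^\ell$.

Each helper has a *grade* and a *tier*. A helper created as $h(y,b)$ has grade $b$. Tiers in $I_\ell$ lie in $\{1,\dots,D_\ell\}$, where $D_0=0$ and $D_\ell=RD_{\ell-1}+1$. The new helpers get tier $D_\ell$. Tiers in copy $(x,a)$ are increased by $(a-1)D_{\ell-1}$, and those in copy $(y,b)$ by $(R-b)D_{\ell-1}$.

**Lemma 2** *Let $i$ be a client in one of the copies of $I_{\ell-1}$. Every helper outside that copy whose tier is at least that of $i$'s target lies strictly below $\phi_i$ at $t_i$. Moreover, for every client $i\in S\subset I_\ell$, the item $\mathrm{top}_i(S)$ is not a helper of higher tier than $i$'s target.*

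**Proof of Lemma 2.** The separator handles helpers in other selectors. If $i$ is in copy $(x,a)$, the remaining helpers in question are in copies $(x,a')$ with $a'>a$, and (S1) applies. If $i$ is in copy $(y,b)$, they are the helpers $h(y,\cdot)$ and those in copies $(y,b')$ with $b'<b$, and (S2) applies. The last assertion follows by induction on $\ell$, since the targets of new clients have the highest tier. ∎

### B.2 Step 2: The Gap

Let client $i$ have a target of grade $b$. Define $\rho_i(S)=\alpha^{b'-b}$ if $i\in S$ and $\mathrm{top}_i(S)$ is a helper of grade $b'$ in the same tier as the target. Otherwise define $\rho_i(S)=0$. Let

$$\Phi(S)=\sum_iw_i\rho_i(S),\qquad V_\ell=\max_{S\subset I_\ell}\Phi(S).$$

**Lemma 3** *(a) If $\mathrm{val}=1$, some $S\subset I_\ell$ has clients of total weight $\ell$, and $\mathrm{top}_i(S)$ is the target of $i$ for each of them. (b) If $\mathrm{val}\le1/m$, then $V_L\le3L/m$.*

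**Proof of Lemma 3.** (a) Let $\lambda$ satisfy every edge. Select all $h(y,\lambda(y))$, all $c(e,\lambda(y))$ for $e=(x,y)$, and the inductive solution in each copy $(s,\lambda(s))$. By the separator, we need only compare lines within one selector.

At $x$, the only selected line outside the copy is $P(x,\lambda(x))$. By (S1), it is below the copy at the copy's positions. At $y$, the helper $h(y,\lambda(y))$ is below the copy at the copy's positions by (S2), and above it at its own position by (S1). So every selected client has its target on top. The total weight is $1+\sum_sp_s(\ell-1)=\ell$.

(b) Fix $S\subset I_\ell$. Call a copy *live* if it contains a client $i$ with $\rho_i(S)>0$. For such a client, Lemma 2 places $\mathrm{top}_i(S)$ in the same copy. Its payoff is therefore unchanged when $S$ is restricted to that copy. Hence a copy at $s$ contributes at most $p_sV_{\ell-1}$.

A vertex has at most one live copy. Indeed, by (S1) and (S2), among any two of its copies, one lies entirely above the other at the other's positions. If $s$ has a live copy, call $s$ live and let $\lambda(s)$ be the index of that copy. Label the other vertices arbitrarily.

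Consider an edge $e=(x,y)$ with both ends live, and suppose $c(e,b)\in S$.

- We have $\pi_e(b)=\lambda(x)$. Otherwise, by (S1), this client's line would be above copy $(x,\lambda(x))$ at all of that copy's positions.
- The set $S$ contains an item of copy $(y,\lambda(y))$, so the top line at the client's position belongs to the selector of $y$. If the client's payoff is positive, its top item is therefore some $h(y,b')$ lying above that copy. By (S1), $b'\le b$ if $b=\lambda(y)$, and $b'<b$ otherwise.

Thus the payoffs of the clients of $e$ sum to at most $\mathbf 1[\lambda\text{ satisfies }e]+R/\alpha$.

For any other edge, they sum to at most $R\alpha^R$. The fraction of such edges is at most $2\sum_{s\text{ not live}}p_s$. Therefore

$$\Phi(S)\le\sum_{s\text{ live}}p_sV_{\ell-1}+\sum_{s\text{ not live}}p_s\cdot2R\alpha^R+\mathrm{val}+\frac R\alpha\le\max\Big\{V_{\ell-1},\frac Lm\Big\}+\frac2m.$$

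By induction, $V_\ell\le(L+2\ell)/m$. ∎

### B.3 Step 3: Values and Multiplicities

The range of $f$ contains an interval $(0,\delta_0)$ with $0<\delta_0\le1$. Let $\omega=2R^L\alpha^R$. For $0\le j\le D_L$ and $0\le b\le R$, put

$$g(j,b)=\omega^j\alpha^b/H,$$

where the integer $H$ is large enough that always $2g(j,b)<\delta_0$. By continuity, there are rationals $z(j,b)$ and $\eta>0$ such that

$$g(j,b)\le f(z)\le2g(j,b)\qquad\text{whenever }|z-z(j,b)|\le\eta.\tag{3}$$

These constants depend only on $f$ and $C$.

Convert $I_L$ into queries and keys by (2). A helper of tier $j$ and grade $b$ gets the value $z(j,b)$. Every client gets the value $z(0,0)$. For a client $i$, let $g_i$ be $g$ evaluated at the tier and grade of its target.

Let $M$ be the least multiple of $(2|E|)^L\omega^{D_L}\alpha^R$ that is at least the number of helpers. Replace each client $i$ by $Mw_i/g_i$ identical items. This number is an integer, because $w_i$ is a multiple of $(2|E|)^{-L}$. The resulting instance has

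$$n\le(1+2R^LH)M$$

items. Set $k=n$. Choose an integer $\Delta=O(\log n)$ such that $ne^{-\Delta}(\max_jv_j-\min_jv_j)\le\eta$.

### B.4 Completing the Proof

For a set $S$ of items, let $\bar S\subset I_L$ be the set of their originals. For $i\in S$, all but an $ne^{-\Delta}$ share of its attention goes to duplicates of its top item in $\bar S$. So $z_i(S)$ is within $\eta$ of that item's value, and (3) applies. In particular, every selected item earns a reward in $(0,1)$.

If $\mathrm{val}=1$, take the set from Lemma 3(a) with all duplicates. This gives $\mathrm{OPT}\ge ML$.

Now let $S$ be arbitrary. By Lemma 2, the top item of a selected client is a helper in its target's tier, a helper in a lower tier, or a client. So the duplicates of client $i$ together earn at most $2Mw_i(\rho_i(\bar S)+\alpha^R/\omega)$. The helpers earn at most $M$ in total. Since $\sum_iw_i\le2R^L$,

$$F(S)\le2M\Phi(\bar S)+3M.\tag{4}$$

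Set $\epsilon=L/(2C(1+2R^LH))$, so that $\epsilon k\le ML/(2C)$. On a satisfiable formula, an algorithm as in the theorem returns $S$ with $F(S)\ge ML/(2C)\ge10ML/m$. Since $L\ge m$, inequality (4) gives $\Phi(\bar S)>3L/m$. On an unsatisfiable formula this is impossible, by Lemma 3(b). Computing $\Phi(\bar S)$ therefore decides 3SAT.

Because $L$ and $R$ are constants, $I_L$ has $|E|^{O(1)}$ items and, by Lemma 1, size $|E|^{O(1)}$. Also $n\ge|E|$. The reduction is thus polynomial, with entries of magnitude $n^{O(1)}$.

For the ETH assertion, replace $M$ by a multiple of itself such that $\log n=\Theta(N^{1/4})$. The constant $\epsilon$ is unchanged. Among the query and key data only $\Delta$ changes, so the entries have magnitude $N^{O(1)}=(\log n)^{O(1)}$. A polynomial-time algorithm would now decide 3SAT in time $\exp(O(N^{1/4}))$. ∎

## C Proof of Theorem 2

In Appendix B, cheating can earn as much as $2R\alpha^R$, so the depth must be much larger than the gap. The staircase reduces this amount to $1$, by allowing only one label of each $y$ to earn a reward.

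### C.1 Step 1: The Construction

The system $J_0$ is empty, and $J_\ell$ is built as follows.

1. For each $x\in X$, take a selector and substitute a copy of $J_{\ell-1}$ into each $U_a$. Call it copy $(x,a)$, and multiply its weights by $p_x=\deg(x)/|E|$. Let $P(x,a)$ be the line of $P_a$.
2. Substitute these selectors into a separator, and substitute the result into node $\star$ of the staircase.
3. For each $(y,b)$, create a helper $h(y,b)$ with the line and position of node $(y,b)$.
4. For each $e=(x,y)$ and $b\in[R]$, create a client $c(e,b)$. It has line $P(x,\pi_e(b))$, target $h(y,b)$, the position of its target, and weight $1/|E|$.

Order the helpers as follows. First list the copies in lexicographic order of $(x,a)$, each in its own order. Then list the new helpers in lexicographic order of $(y,b)$.

**Lemma 4** *For every client $i$, each helper later than its target lies strictly below $\phi_i$ at $t_i$.*

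**Proof of Lemma 4.** The line of a new client belongs to $\star$, so (T2) applies. Now consider a client in copy $(x,a)$. Later helpers in the same copy are handled by induction, and those in copies $(x,a')$ with $a'>a$ by (S1). Those in other selectors are handled by the separator, and the new helpers by (T1). ∎

### C.2 Step 2: The Gap

Call a client $i\in S$ *served* if $\mathrm{top}_i(S)$ is its target. Let $\Psi(S)$ be the total weight of the served clients. Define $k_0=0$ and $k_\ell=|E|+|Y|+|X|k_{\ell-1}$, so that $\ell\le k_\ell\le(3|E|)^\ell$.

**Lemma 5** *(a) If $\mathrm{val}=1$, some $S\subset J_\ell$ has $|S|=k_\ell$ and $\Psi(S)=\ell$. (b) Every $S\subset J_\ell$ has $\Psi(S)\le1+\ell\cdot\mathrm{val}$.*

**Proof of Lemma 5.** (a) Let $\lambda$ satisfy every edge. Select all $h(y,\lambda(y))$, all $c(e,\lambda(y))$ for $e=(x,y)$, and the inductive solution in each copy $(x,\lambda(x))$. The new clients are served by (T2). The clients in the copies remain served by (T1), the separator, and the comparison $U_a>P_a$ in (S1). Since $\sum_xp_x=1$, the served weight is $\ell$.

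(b) Let $V_\ell$ now denote the maximum of $\Psi$ over subsets of $J_\ell$, and fix $S$. Call a copy *live* if it contains a served client. Such a client is still served when $S$ is restricted to the copy. So a copy at $x$ contributes at most $p_xV_{\ell-1}$.

Suppose copy $(x,a)$ is live. By (S1), $S$ contains no item of a copy $(x,a')$ with $a'<a$, and no client with line $P(x,a')$ for $a'\ne a$. In particular, $x$ has at most one live copy. Call $x$ live and set $\lambda(x)=a$.

Suppose $c(e,b)$ is served, where $e=(x,y)$. Then $h(y,b)\in S$ and, by (T2), $h(y,b')\notin S$ for all $b'<b$. Hence all served new clients at $y$ share the same $b$. Set $\lambda(y)=b$, and label the remaining vertices arbitrarily.

Every edge has at most one served new client. If it has one and its endpoint $x$ is live, then $\lambda$ satisfies the edge. Therefore

$$\Psi(S)\le\sum_{x\text{ live}}p_xV_{\ell-1}+\sum_{x\text{ not live}}p_x+\mathrm{val}\le\max\{V_{\ell-1},1\}+\mathrm{val}.$$

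The claim follows by induction. ∎

### C.3 Completing the Proof

Let $\beta=1/(4a(c_0+2))$ and $L=\lfloor N^\beta\rfloor$, with $N$ large. Apply Proposition 1 with $m=L$. Let $n$ be the number of items of $J_L$, and convert them by (2) with $\Delta=2n$. Set $k=k_L$.

Give every client the value $0$, and the $j$-th helper the value $j/n$. Helpers have the zero activation. A client $i$ with target $h$ has

$$f_i(z)=w_i\max\Big\{0,\ z-v_h+\frac1{2n}\Big\}.$$

**Reward Gap:** By (1), each output is within $1/(4n)$ of the top item's value. A served client thus earns between $w_i/(4n)$ and $3w_i/(4n)$. By Lemma 4, a selected client that is not served has top value at most $v_h-1/n$, and earns $0$. Hence

$$\frac{\Psi(S)}{4n}\le F(S)\le\frac{3\Psi(S)}{4n}.$$

We have $k\ge L$ and $\log k\le L\log(3|E|)=O(L\log L)$, with a constant depending only on $a$. So $\log k/\log\log k=O(L)$. Choose $c$ such that $c\log k/\log\log k\le L/8$ for all large $N$. Note also that $2ke^{-\Delta}\le1/(4n)$.

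On a satisfiable formula, $\mathrm{OPT}\ge L/(4n)$. An algorithm as in the theorem then returns $S$ with $F(S)\ge7/(4n)$, so $\Psi(S)>2$. On an unsatisfiable formula, Lemma 5(b) gives $\Psi(S)\le2$ for every $S$. Computing $\Psi(S)$ therefore decides 3SAT.

**Runtime Analysis:** We have $n\le(3|E|R)^L$. By Lemma 1, each level multiplies the size of the arrangement by $O(R^2|X|^2K^{2\Gamma})$. So all numbers have $\mathrm{poly}(L,|E|,R)$ bits. For large $N$, the input length and the construction time are at most $\exp(L^{c_0+2})$. The assumed algorithm then runs in time

$$\exp\big(O(L^{a(c_0+2)})\big)=\exp\big(O(N^{1/4})\big),$$

contradicting ETH. ∎

## D Proof of Theorem 3

It suffices to obtain error $O(\epsilon k)$ when $1/\epsilon\ge10$ is an integer. Round the values down to multiples of $\epsilon$, which changes $F$ by at most $\epsilon k$. Enumerate all feasible sets of fewer than $\epsilon^{-2}$ items directly. For larger sets, try each size $m$ with $\epsilon^{-2}\le m\le k$. Sort the items by decreasing key, breaking ties by index.

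### D.1 Step 1: Templates

List an $m$-set in sorted order. Its first $\lceil\epsilon m\rceil$ items are the *head*, its last $\lceil\epsilon m\rceil$ items are the *tail*, and the rest are the *middle*.

Cut the head into consecutive blocks, where a block preceded by $r$ items has size $\max\{1,\lfloor\epsilon r\rfloor\}$. This gives $T=O(\epsilon^{-1}\log m)$ blocks. Cut the tail in the same way from the other end. Cut the middle into $O(\epsilon^{-2})$ blocks of size $\lfloor\epsilon^2m\rfloor$. In each part, the final block may be shorter.

The *template* of the set records:

- its first and last items;
- the mean value of each block, rounded down to a multiple of $\epsilon$;
- the first and last items of each middle block;
- the number of items of each value in each middle block.

There are $n^{O(\epsilon^{-3})}$ templates, and we try them all.

### D.2 Step 2: Estimating the Outputs

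Consider a middle item $i$ with $q_i\ge0$, so that its attention weights are non-increasing in sorted order. Negative queries are treated symmetrically, with the order reversed. We make four modifications, each changing $z_i(S)$ by $O(\epsilon)$.

1. **Discard the tail.** It has the smallest weights, so its share of the attention is at most $\lceil\epsilon m\rceil/m\le2\epsilon$.

2. **Give every item the key of its block's first item, called the leader.** For any threshold, the number of items with weight above the threshold can grow only within one block. That block has at least two items, so its size is at most $\epsilon$ times the number of items before it. The count therefore grows by a factor of at most $1+\epsilon$. Integrating over thresholds, the added weight is at most $\epsilon$ times the previous total.

3. **Give every item the rounded mean value of its block.** Weights are now constant on blocks, so the output changes by at most $\epsilon$.

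4. **Round the keys of the head leaders.** Let $0=y_1\le\dots\le y_T$ be their distances from the first key, and put $U=\lceil2\epsilon^{-1}\ln(m/\epsilon)\rceil$. The *view at scale* $s\in\mathbb Z$ is the non-decreasing sequence
$$u_t=\min\{U,\lfloor y_t/(\epsilon2^s)\rfloor\},\qquad t=1,\dots,T.$$
If $q_i>0$, assign $i$ the scale with $1/2<q_i2^s\le1$, and replace $y_t$ by $\epsilon2^su_t$. Normalize the first item's weight to $1$. If $u_t<U$, weights in block $t$ grow by a factor of at most $e^\epsilon$. If $u_t=U$, they are at most $e^{-\epsilon U/2}\le\epsilon/m$ both before and after. So the added weight is $O(\epsilon)$ times the previous total.

Add one last scale, larger than all the others and large enough that every possible view is zero. Assign the items with $q_i=0$ to it. Their weights do not depend on the keys.

The resulting estimate $\hat z_i$ depends only on $i$, the template, and the view at the scale of $i$. It can be computed to accuracy $\epsilon$ in polynomial time. The head and tail contain $O(\epsilon k)$ items, so every set with the given template satisfies

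$$\Big|F(S)-\sum_{i\text{ in the middle}}f_i(\hat z_i)\Big|=O(\epsilon k).\tag{5}$$

### D.3 Completing the Proof

We maximize the sum in (5) over sets with a given template by dynamic programming. Process the at most $n+1$ scales in increasing order. A state stores:

- the number $t$ of head leaders chosen so far, and the identity of the last one;
- the entries $u_1,\dots,u_t$ at the current scale;
- the number of middle items taken, for each middle block and value.

The first leader is given by the template. At each scale, do the following.

**Extend the head.** While $t<T$ and $u_t<U$, choose the next leader. A choice is allowed if block $t$ can be completed to its prescribed size and rounded mean, using items between the two leaders. For the last leader, also check that block $T$ can be completed before the first middle item. Each check is a subset-sum problem on multiples of $\epsilon$ in $[0,1]$, and takes polynomial time. When the loop stops, the full view is known, because all remaining entries equal $U$.

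**Choose middle items.** Go through the items of this scale that lie in the range of a middle block. Either skip an item $i$, or take it and collect $f_i(\hat z_i)$. The prescribed endpoints of the blocks must be taken.

**Move to the next scale $s'$.** The entries $u_1,\dots,u_{t-1}$ are below $U$, so each is updated by $u\mapsto\lfloor u/2^{s'-s}\rfloor$. Recompute $u_t$ from the stored leader.

At the last scale, all leaders get chosen. Repeat the procedure for the tail and the negative queries, keeping the middle counts. Accept if the final counts agree with the template.

Every set with this template gives an accepting run, and every accepting run gives such a set. In both directions, the collected reward is the sum in (5). There are at most $2^{T+U+1}=(m/\epsilon)^{O(1/\epsilon)}$ non-decreasing sequences to store, and $n^{O(\epsilon^{-3})}$ count vectors. So the runtime is polynomial for fixed $\epsilon$. By (5), the best run over all templates gives a set within $O(\epsilon k)$ of the best $m$-set. ∎

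## E Proof of Theorem 4

The case $k=1$ is trivial, so let $n\ge k\ge2$. Define $F^\infty(S)=\sum_{i\in S}f_i(v_{\mathrm{top}_i(S)})$. By (1), $|F-F^\infty|\le ke^{-\Delta}$ on feasible sets. Let $S^*$ be a feasible maximizer of $F^\infty$, and put $\Lambda=\lceil\log_D(k+1)\rceil$. It suffices to find a feasible $S$ with $F^\infty(S)\ge F^\infty(S^*)/(24\Lambda)$.

By sharpness, no query is zero. After a rational change of coordinates preserving all $q_i^\top\kappa_j$, no query has second coordinate zero. Call $i$ *upward* if that coordinate is positive. We run the algorithm twice, the second time with all queries and keys negated. We may thus assume that upward items earn at least half of $F^\infty(S^*)$.

An upward query is a positive multiple of some $(t_i,1)$. Every item $j$ has the line $\phi_j(t)=\kappa_j^\top(t,1)$. At each $t_i$, the heights of these lines are distinct.

### E.1 Step 1: Plans

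A *stop* is a pair $(i,h)$ with $i$ upward and $h\in[n]$. Its position is $t_i$ and its line is $\phi_h$. A *chain* is a sequence of stops, strictly increasing in $(t_i,i)$, in which consecutive stops $(i,h)$ and $(i',h')$ satisfy

$$\phi_h(t_i)\ge\phi_{h'}(t_i),\qquad\phi_{h'}(t_{i'})\ge\phi_h(t_{i'}).$$

Then either $h=h'$, or $\phi_{h'}$ has the larger slope and crosses $\phi_h$ between $t_i$ and $t_{i'}$. By transitivity, each stop's line is the highest line of the chain at that stop's position.

Add a sentinel at each end of the chain. A *gap* is a pair of consecutive stops, counting sentinels. A line $\phi$ *fits* a pair $((i,h),(i',h'))$ if

$$\phi\le\phi_h\text{ on }(-\infty,t_i]\qquad\text{and}\qquad\phi\le\phi_{h'}\text{ on }[t_{i'},\infty),$$

where the condition for a sentinel is void. If $\phi$ fits a gap, then at the position of any stop it is no higher than that stop's line.

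A *plan* consists of:

- a chain whose gaps are divided into consecutive *segments*, where a stop belongs to the segment of the gap on its right;
- at most $D$ marked gaps in each segment;
- at most $\lfloor k/2\rfloor$ *paid* stops, where $(i,h)$ may be paid only if $\phi_i$ fits a marked gap of its segment.

The value of a plan is the sum of $f_i(v_h)$ over its paid stops. Let $S$ consist of all items appearing in paid stops. Then $|S|\le k$, and $\mathrm{top}_i(S)=h$ for each paid $(i,h)$. Distinct stops have distinct first items and rewards are non-negative, so $F^\infty(S)$ is at least the plan's value.

A best plan can be found in $n^{O(D)}$ steps. There are $n^{O(D)}$ choices for the two ends of a segment and its marked gaps. Each choice determines which stops may be paid. The best segment with a given number of paid stops is then a longest path in the acyclic graph of stops, with a counter, required to use the marked gaps as arcs. A second longest-path computation concatenates segments subject to the total count.

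### E.2 Step 2: A Good Plan Exists

The pairs $(i,\mathrm{top}_i(S^*))$, for upward $i\in S^*$, form a chain $e_1,\dots,e_m$ with $m\le k$. Every subsequence is also a chain. Let $e_0$ and $e_{m+1}$ be the sentinels, and let gap $r$ be $(e_r,e_{r+1})$.

For $e_r=(i,h)$, let $c(r)$ be the last index of a stop whose line has slope at most that of $\phi_i$, or $0$ if there is none. Slopes are non-decreasing along the chain, and at each stop's position $\phi_i$ is no higher than that stop's line. Hence $\phi_i$ fits $(e_p,e_{p'})$ whenever $p\le c(r)<p'$.

The *level* of $e_r$ is the least $\ell\ge1$ with $\lfloor r/D^\ell\rfloor=\lfloor c(r)/D^\ell\rfloor$. It is at most $\Lambda$. So the stops of some level $\ell$ carry reward at least $F^\infty(S^*)/(2\Lambda)$.

Starting from gap $0$, divide the gaps into segments of length $D^\ell$. Divide each segment into at most $D$ *windows* of length $D^{\ell-1}$. The last segment and window may be shorter. To *close* a window, delete its interior stops and mark the single gap that results.

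If $\ell=1$, close all windows. Nothing is deleted, and every level-one stop may be paid.

If $\ell>1$, close each window independently with probability $1/2$, as in the usual random argument for directed cuts. For a level-$\ell$ stop $e_r$, gaps $r$ and $c(r)$ lie in different windows of one segment. With probability $1/4$, the first window stays open and the second is closed. In that event $e_r$ survives and may be paid.

So for some choice of closed windows, the payable stops carry reward at least $F^\infty(S^*)/(8\Lambda)$. Pay the best $\lfloor k/2\rfloor$ of them, or all of them if there are fewer. Since $\lfloor k/2\rfloor\ge k/3$, this plan has value at least $F^\infty(S^*)/(24\Lambda)$. ∎
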